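\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TAP}{\mathrm{TAP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\bq}{\mathbf q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Desynchronization in the MSK model]{The cost of desynchronization in the multi-species Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At low temperature the overlaps of the species in the multi-species Sherrington--Kirkpatrick model synchronize. We study the large deviation cost of breaking synchronization, for balanced, irreducible, positive semi-definite variance profiles $\Delta^2$, at every temperature and field where replica symmetry is broken. Let $\Lambda$ be the matrix of species proportions and $D=\Id-\Delta^2\Lambda$. At an interior point $q$ of the support of the Parisi measure where its density is positive, the cost of the overlap vector $q\one+u$, for small $u$ of mean zero, is comparable to $(u,D^{3/2}u)$. The constants do not depend on the profile, and we find the sharp one at the bottom of the spectrum of $D$. At the top of the support, approached from below, the power is $1$. These are the exponents that De Dominicis and Kondor predicted for overlap correlations. We also compute the first-order cost for weakly coupled species whose overlaps are not too far apart. For nearly constant profiles, which may be indefinite, we prove synchronization at rate $N^{-1/2}$.
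\end{abstract}

\maketitle

\section{Introduction and Main results}

In the multi-species Sherrington--Kirkpatrick (MSK) model \cite{BCMT}, the variance of a coupling depends on the types of the two spins that it joins. At high temperature the overlap of each type concentrates exponentially around one value \cite{DW}. This is the input to Wu's proof of the Thouless--Anderson--Palmer (TAP) equations \cite{Wu}, whose Onsager term couples the types through the matrix $\Delta^2\Lambda$. At low temperature concentration fails, and what remains is that the overlaps of the different types move together. We ask how strongly they are tied. The answer is a fractional power of $\Id-\Delta^2\Lambda$.

\subsection{MSK model}
Split $\{1,\dots,N\}$ into species $I_1,\dots,I_m$ with $|I_x|=\lambda_xN$. The proportions $\lambda_x>0$ are rational, and $N$ runs over multiples of their common denominator. For $\beta>0$, $h\ge0$ and $\sigma\in\{-1,1\}^N$, let
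\[
H(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i ,
\]
where the $g_{ij}$ are independent centered Gaussians of variance $\Delta^2_{xx'}$ for $i\in I_x$, $j\in I_{x'}$. Write $Z_N$ for the partition function, $G_N$ for the Gibbs measure and $\langle\cdot\rangle$ for its average. The overlap vector $R=R(\sigma^1,\sigma^2)$ has coordinates $R_x=|I_x|^{-1}\sum_{i\in I_x}\sigma_i^1\sigma_i^2$. Put
\[
\Lambda=\operatorname{diag}(\lambda_x),\qquad S=\Delta^2\Lambda,\qquad D=\Id-S,\qquad (f,g)=\sum_x\lambda_xf_xg_x,\qquad |f|^2=(f,f).
\]
Throughout, the model is \emph{balanced}, meaning $S\one=\one$. Then $D$ is the Laplacian of the graph of species:
\begin{equation}\label{dirichlet}
(f,Dg)=\sum_{x<x'}\lambda_x\lambda_{x'}\Delta^2_{xx'}(f_x-f_{x'})(g_x-g_{x'}).
\end{equation}
The \emph{cost} of $p\in[-1,1]^m$ is
\[
\cI^-(p)=\lim_{\eps\downarrow0}\liminf_{N\to\infty}-\frac1N\E\log G_N^{\otimes2}\big(\|R-p\|_\infty\le\eps\big),
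\]
and $\cI^+(p)$ is defined with $\limsup$. By Gaussian concentration, bounds on $\cI^\pm$ are bounds on the exponential decay of these Gibbs probabilities, valid for all but an exponentially rare set of disorders.

Our results are expressed through the one-species model. For measurable $\zeta:[0,1]\to[0,1]$, let $\Phi_\zeta$ solve
\[
\partial_t\Phi+\frac{\beta^2}2\big(\Phi_{zz}+\zeta(t)\Phi_z^2\big)=0,\qquad \Phi(1,z)=\log2\cosh z,
\]
and set $\cP(\zeta)=\Phi_\zeta(0,h)-\frac{\beta^2}2\int_0^1t\zeta(t)\,dt$. The SK free energy $\cP_*$ is the minimum of $\cP$ over distribution functions \cite{Tal06}. The minimizer $\zeta_*$ is unique \cite{AC}, and it is the distribution function of the Parisi measure $\mu$. Put $\phi_k=\partial_z^k\Phi_{\zeta_*}$, and define
\[
dX_t=\beta^2\zeta_*(t)\phi_1(t,X_t)\,dt+\beta\,dW_t,\qquad X_0=h,\qquad b(t)=\E\,\phi_2(t,X_t)^3 .
\]
Except in Theorem \ref{thm:finite}, we assume that $\mu$ is not a point mass. Lopatto \cite{LopA,LopB} proved that its support is then an interval $[q_-,q_+]$, with $q_+<1$ and with $q_-=0$ if $h=0$. He also showed that $\mu$ has an atom at $q_+$ and a smooth density $\rho$ on $(q_-,q_+)$. The set $O=\{q\in(q_-,q_+):\rho(q)>0\}$ is open and dense in the support. For $h>0$ it is the whole interior \cite{LopB}.

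\subsection{Synchronization and TAP states}
Panchenko \cite{Pan15} discovered that, after a small perturbation of the Hamiltonian, the species overlaps are asymptotically monotone functions of one another. This gave the free energy of convex models. Non-convex Ising models have now been solved as well \cite{CIM,BM}, and synchronization has been studied further in \cite{EK}. The synchronization theorem is qualitative and gives no rate. Costs such as $\cI^\pm$ can be expressed by Parisi formulas over matrix-valued paths \cite{Pan18}, but their size is hard to read from those formulas. We know of no earlier estimate of the order of this cost when replica symmetry is broken.

Physics offers two predictions for spin glasses on a lattice. De Dominicis and Kondor \cite{DK,DKT} found that, at given overlap $q$, correlations of the local overlap at momentum $k$ behave as $|k|^{-3}$ for $0<q<q_+$, and as $|k|^{-2}$ for $q=q_+$. Franz, Parisi and Virasoro \cite{FPV} found that the usual squared gradient cancels from the cost of an overlap interface. For interfaces of fixed amplitude they predicted the power $5/2$ of the gradient; see also \cite{MP}. We prove the large deviation counterpart of the first prediction, on an arbitrary graph of species. We do not study the correlation function itself, nor the $5/2$ regime.

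The mechanism comes from the TAP approach at low temperature \cite{CPS,CPS2}. Two replicas at overlap $p$ can be produced from a common ancestor $\mathbf m\in[-1,1]^N$ with $R(\mathbf m,\mathbf m)=p$. If $p$ is not constant, the self-overlaps along the line of descent must leave the diagonal and return to it. Consider an eigenvector of $D$ with eigenvalue $\gamma$. A detour of size $\delta$ and length $\ell$ in this direction costs about $\delta^2(\gamma\ell+\gamma^2/\ell)$. The best length is $\ell\asymp\sqrt\gamma$, and this gives the power $3/2$.

\subsection{Main results}

\begin{thm}\label{thm:main}
Fix $\beta,h$ such that $\mu$ is not a point mass, and a compact set $K\subset O$. Consider any balanced model with $\Delta^2$ irreducible and positive semi-definite. The positive constants $c,C,\gamma_0$ below do not depend on $m$, $\Lambda$ or $\Delta^2$. The meaning of ``small enough'' may depend on them.
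\begin{enumerate}
\item[(a)] For $q\in K$ and $u\perp\one$ with $|u|$ small enough,
\[
c\,(u,D^{3/2}u)\le\cI^-(q\one+u)\le\cI^+(q\one+u)\le C\,(u,D^{3/2}u).
\]
\item[(b)] For every $\eta>0$ there is $\gamma_0$ with the following property. If $q\in K$, if $u\ne0$ lies in the span of the eigenvectors of $D$ with eigenvalues in $(0,\gamma_0]$, and if $|u|$ is small enough, then
\[
\left|\frac{\cI^\pm(q\one+u)}{(u,D^{3/2}u)}-\kappa(q)\right|\le\eta,\qquad\text{where}\quad\kappa(q)=\sqrt{\frac{\rho(q)}{2b(q)}} .
\]
\item[(c)] For non-constant $u$ with all $u_x\le0$, and $\delta>0$ small enough,
\[
c\,\delta^2(u,Du)\le\cI^-(q_+\one+\delta u)\le\cI^+(q_+\one+\delta u)\le C\,\delta^2(u,Du).
\]
\end{enumerate}
\end{thm}

No perturbation of the Hamiltonian is used. We do not determine the exact coefficient for eigenvalues of order one. The next result allows $p$ to stay at a fixed distance from the diagonal.

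\begin{thm}\label{thm:weak}
Suppose that $\mu$ is not a point mass. Fix $\Lambda$ and weights $w_{xx'}\ge0$. For small $a>0$, consider the balanced profile with $\lambda_x\lambda_{x'}\Delta^2_{xx'}=a\,w_{xx'}$ for $x\ne x'$. If $p\in(q_-,q_+)^m$ and $\zeta_*(\max_xp_x)\le2\zeta_*(\min_xp_x)$, then
\[
\lim_{a\downarrow0}\frac{\cI^\pm(p)}a=\beta^2\sum_{x<x'}w_{xx'}\int\big[(t-p_x)(p_{x'}-t)\big]_+\,\mu(dt).
\]
\end{thm}

The last result holds at finite $N$ and allows indefinite profiles. It has the form of the concentration theorem of \cite{DW} used in \cite{Wu}, with the top eigenvalue of $S$ removed from the hypothesis. It therefore reaches low temperatures.

\begin{thm}\label{thm:finite}
Consider any balanced model, and let $\theta$ be the norm of $S$ on $\one^\perp$. Suppose that $16\beta^2\theta<1$. Then for all $h$, all $N$ and $0\le c<\frac14-4\beta^2\theta$,
\[
\E\big\langle\exp\big(cN|R-(R,\one)\one|^2\big)\big\rangle\le(1-4c-16\beta^2\theta)^{-(m-1)/2}.
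\]
Moreover, $\E\log Z_N$ differs from its value for the SK model on $N$ spins by a quantity bounded in $N$.
\end{thm}

The upper bounds in Theorem \ref{thm:main} use definiteness only through the limit $N^{-1}\E\log Z_N\to\cP_*$. They hold for every indefinite profile with this limit, such as those of Theorem \ref{thm:finite}. Our proof of the lower bounds in Theorem \ref{thm:main} does need definiteness.

\begin{ex}[Two species]
Let $\lambda_1=\lambda_2=\frac12$, $\Delta^2_{11}=\Delta^2_{22}=2-\gamma$, $\Delta^2_{12}=\gamma$ and $p=(q+\delta,q-\delta)$ with $q\in O$. If $\delta\downarrow0$ and then $\gamma\downarrow0$, the cost is asymptotic to $\kappa(q)\gamma^{3/2}\delta^2$. In the opposite order it is asymptotic to $\frac13\beta^2\rho(q)\gamma\delta^3$. The two expressions are comparable when $\delta\asymp\sqrt\gamma$.
\end{ex}

\begin{ex}[A lattice of species]
Place species of equal size on $(\mathbb Z/L\mathbb Z)^d$, with $(Df)_x=a\sum_{x'\sim x}(f_x-f_{x'})$ and $0<a\le1/(4d)$. The wave $p_x=q+\delta\cos(k\cdot x)$ with $q\in O$ has cost asymptotic to $\frac12\kappa(q)a^{3/2}|k|^3\delta^2$, as $\delta\to0$ and then $k\to0$. If its crest is at $q_+$, the cost has order $|k|^2\delta^2$.
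\end{ex}

\section{Proof of main results}

The proofs rest on two general bounds on the cost, Theorems \ref{thm:lower} and \ref{thm:upper}. We first collect the facts that both need.

Adding independent diagonal couplings shifts $H$ by a centered constant. So we may write $H(\sigma)=H_0(\sigma)+h\sum_i\sigma_i$ with $H_0(\sigma)=\frac\beta2\sigma\cdot G\sigma$, where the symmetric Gaussian matrix $G$ is invariant in law under rotations within each species. Then $\|G\|\le C$ with probability tending to one, and for all vectors $\sigma,\sigma'$,
\[
\E H_0(\sigma)H_0(\sigma')=\frac{N\beta^2}2(R,SR).
\]
Let $\Pi$ be the projection on $\one$. If $\Delta^2$ is positive semi-definite, then $\Pi\le S\le\Id$, and the three forms agree at $\one$. Now $\Pi$ describes one SK model and $\Id$ describes $m$ independent ones. Gaussian comparison, as in \cite{BS}, gives
\begin{equation}\label{free}
N^{-1}\E\log Z_N\longrightarrow\cP_* .
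\end{equation}

By \cite[Lemma 3.1]{LopB}, the derivatives $\partial_z^k\Phi_\zeta$, $k\ge1$, are bounded and Lipschitz in $\zeta\in L^1$, uniformly over measurable $\zeta$ with values in $[0,1]$. Also $0<\phi_2\le1$ and $|\phi_3|\le C\phi_2$. Set
\[
M_t=\phi_1(t,X_t),\qquad\Gamma(t)=\E M_t^2,\qquad\chi(t)=\E\phi_2(t,X_t),
\]
and let $\nu_t$ be the law of $M_t$. Write $\Gamma_\zeta$ for the analogue of $\Gamma$ with $\zeta$ in place of $\zeta_*$. It is Lipschitz in $\zeta\in L^1$. The operator $\cA=\partial_t+\frac{\beta^2}2\partial_{zz}+\beta^2\zeta_*\phi_1\partial_z$ satisfies $\cA\phi_1=0$ and $\cA\phi_2=-\beta^2\zeta_*\phi_2^2$. Thus $dM_t=\beta\phi_2\,dW_t$ and $\Gamma'=\beta^2\E\phi_2^2$. The optimality conditions for $\mu$, stated for instance in \cite[Lemma 2.2]{LopB}, give
\begin{equation}\label{opt}
\Gamma(t)=t\ \text{ on }[q_-,q_+],\qquad\int_{q_+}^t(\Gamma(s)-s)\,ds\le0\ \text{ for }t\ge q_+ .
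\end{equation}
Hence $\beta^2\E\phi_2^2=1$ on $[q_-,q_+]$, and $\chi'=-\zeta_*$ on its interior.

\subsection{A lower bound on the cost}
For $f$ in the range of $S$, let $\cE(f)=(f,S^{-1}f)-|f|^2$, with the inverse taken on that range. Adding a constant to $f$ does not change $\cE(f)$. The following is a multi-species form of the two-replica Guerra--Talagrand bound \cite[Chapter 14]{Tal11}. As in the ansatz of \cite{FPV}, the replicas separate at a point that depends on the species.

\begin{thm}\label{thm:lower}
Let $\Delta^2$ be positive semi-definite, $p\in[0,1]^m$ and $y=Sp$. For each $x$, let $\zeta_x:[0,1]\to[0,1]$ be such that
\[
\widehat\zeta_x=\tfrac12\zeta_x1_{[0,y_x)}+\zeta_x1_{[y_x,1]}
\]
is nondecreasing. Put $d_x(v)=\mathrm{Leb}\{\widehat\zeta_x\le v\}$ and $r_x(v)=\min(d_x(v),y_x)$. Assume that $d(v)$ and $r(v)$ lie in the range of $S$ for $v\in[0,1]$, and let
\[
\cG=\int_0^1\big(\cE(d(v))+\cE(r(v))\big)dv-\cE(y).
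\]
Then
\[
\cI^-(p)\ge-\frac{\beta^2}2\cG-2\sum_x\lambda_x\big(\cP(\zeta_x)-\cP_*\big)+\frac12\sum_x\lambda_x\big(\Gamma_{\zeta_x}(y_x)-p_x\big)^2 .
\]
\end{thm}

\begin{proof}
Replacing $d(v)$ by $d(\lceil kv\rceil/k)$ and letting $k\to\infty$, we may assume that $d$ is a step function and $\widehat\zeta_x<1$. Take a Ruelle cascade whose parameters are the jump points of $d$. The level at which two independent leaves branch can be indexed by a uniform variable $v\in[0,1]$. To each $i\in I_x$ attach an independent $\mathbb R^2$-valued Gaussian field $(z_i^1,z_i^2)$ on the leaves, with covariance
\[
Y_x(v)=\begin{pmatrix}d_x(v)&r_x(v)\\ r_x(v)&d_x(v)\end{pmatrix}
\]
at level $v$, and $Y_x(1)$ on a single leaf. Such a field exists because $r_x$ and $d_x-r_x$ are nonnegative and nondecreasing.

On pairs with $\|R(\sigma^1,\sigma^2)-p\|_\infty\le\eps$, interpolate from $\beta\sum_{i,a}z_i^a\sigma_i^a$ to $H_0(\sigma^1)+H_0(\sigma^2)$, keeping the external field. For two pairs with overlaps $R^{ab}$, sitting on leaves that branch at level $v$, consider
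\[
\frac{\beta^2}4\sum_{a,b\in\{1,2\}}\big[(R^{ab},SR^{ab})-2(Y^{ab}(v),R^{ab})\big].
\]
The derivative of the free energy is the average of this expression when the two samples coincide, minus its average for two independent samples. The law of $v$ is constant along the interpolation, by the invariance of the cascade. Also $(R,SR)-2(Y,R)\ge-(Y,S^{-1}Y)$, with equality when $Y=SR$. So the derivative is at most
\[
\frac{\beta^2}2\Big[\int_0^1\big((d,S^{-1}d)+(r,S^{-1}r)\big)dv-1-(y,S^{-1}y)\Big]+O(\eps).
\]
Since $\int_0^1(d_x^2+r_x^2)\,dv-1-y_x^2=-2\int_0^1t\zeta_x\,dt$, this equals $\frac{\beta^2}2\cG-\beta^2\sum_x\lambda_x\int_0^1t\zeta_x\,dt+O(\eps)$.

At the starting point, insert the factor $\exp N(\vartheta,R-p)$ and drop the constraint. Up to $O(\eps)$, the free energy there is at most $\sum_x\lambda_x(\Theta_x(\vartheta_x)-\vartheta_xp_x)$. Here $\Theta_x(\vartheta)$ is the cascade recursion for one pair of spins with the extra weight $e^{\vartheta\sigma^1\sigma^2}$. The two fields coincide before time $y_x$, where the parameter is $\zeta_x/2$. After $y_x$ their increments are independent and the parameter is $\zeta_x$. Therefore
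\[
\Theta_x(0)=2\Phi_{\zeta_x}(0,h),\qquad\Theta_x'(0)=\Gamma_{\zeta_x}(y_x).
\]
The second derivative $\Theta_x''$ is a sum of variances of martingale increments of $\sigma^1\sigma^2$, with weights at most one, so $\Theta_x''\le1$. Take $\vartheta_x=p_x-\Gamma_{\zeta_x}(y_x)$ and use \eqref{free}.
\end{proof}

To apply this bound we need the second variation of $\cP$. It turns out to depend only on the primitive of the perturbation.

\begin{lem}\label{lem:second}
There is a bounded quadratic form $Q$ on $L^2[0,1]$ with
\begin{equation}\label{Q}
\Big|Q(A)-\frac{\beta^6}2\int_0^1bA^2\,dt\Big|\le C\|A\|_1^2
\end{equation}
and the following property. Let $\zeta=\zeta_*+g$ take values in $[0,1]$, and put $A(t)=\int_t^1g$. Then
\[
\cP(\zeta)-\cP_*=\frac{\beta^2}2\int_0^1g(t)(\Gamma(t)-t)\,dt+Q(A)+O\big(\|g\|_1^3+|A(0)|\,\|g\|_1\big).
\]
\end{lem}

\begin{proof}
Expectations are evaluated at $(t,X_t)$. The drift of $X$ has bounded derivatives. So if $\cA f=-f_0$ and $f(1,\cdot)=0$, then $\|f(t)\|_{C^2}\le C\int_t^1\|f_0(s)\|_{C^2}ds$.

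The difference $w=\Phi_\zeta-\Phi_{\zeta_*}$ has spatial derivatives of size $O(\|g\|_1)$, and
\[
\cA w+\frac{\beta^2}2\big(g\phi_1^2+2g\phi_1w_z+\zeta w_z^2\big)=0 .
\]
Let $\psi$ solve $\cA\psi=-\frac{\beta^4}2A\phi_2^2$ with $\psi(1,\cdot)=0$. Then $\psi$ is linear in $A$, and $\|\psi(t)\|_{C^2}\le C\|A\|_1$. The function $\bar w=\frac{\beta^2}2A\phi_1^2+\psi$ solves $\cA\bar w=-\frac{\beta^2}2g\phi_1^2$. Consequently $w_z-\bar w_z=O(\|g\|_1^2)$, where $\bar w_z=\beta^2A\phi_1\phi_2+\psi_z$. It\^o's formula gives
\[
\cP(\zeta)-\cP_*=\frac{\beta^2}2\int g(\Gamma-t)\,dt+\beta^2\int\E\Big[g\phi_1\bar w_z+\frac12\zeta_*\bar w_z^2\Big]dt+O(\|g\|_1^3).
\]
In the term containing $g\phi_1\bar w_z$, use $g=-A'$ and integrate by parts in $t$, with
\begin{align*}
\cA(\phi_1^2\phi_2)&=\beta^2\big(\phi_2^3+2\phi_1\phi_2\phi_3-\zeta_*\phi_1^2\phi_2^2\big),\\
\cA(\phi_1\psi_z)&=\beta^2\phi_2\psi_{zz}-\beta^2\zeta_*\phi_1\phi_2\psi_z-\beta^4A\phi_1\phi_2\phi_3 .
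\end{align*}
The boundary terms are $O(|A(0)|\,\|g\|_1)$. All remaining terms that contain $\phi_1$ cancel, leaving
\[
Q(A)=\frac{\beta^6}2\int bA^2\,dt+\beta^4\int A\,\E[\phi_2\psi_{zz}]\,dt+\frac{\beta^2}2\int\zeta_*\E\psi_z^2\,dt .
\]
The bound on $\psi$ gives \eqref{Q}.
\end{proof}

\subsection{An upper bound from TAP states}
A \emph{path} is a continuous, piecewise $C^1$ curve $\bq(s)=(q_x(s))_x$ from $q_-\one$ to a point $z\in(q_-,q_+]^m$, with every $\dot q_x$ bounded away from zero. Define functions $\alpha_x$ on $[q_-,z_x]$ by
\[
1+\alpha_x(q_x(s))=\sqrt{(S\dot\bq(s))_x/\dot q_x(s)} .
\]

\begin{thm}\label{thm:upper}
Assume \eqref{free}. If a path passes through $p$, then
\begin{equation}\label{upper}
\cI^+(p)\le\beta^2\int\big(\chi(\bq(s)),D\dot\bq(s)\big)ds+2\beta^2B\sum_x\lambda_x\int\alpha_x^2\,dt+\frac{\beta^2}2(z,Dz)
\end{equation}
with $B=\frac12$, where $\chi$ acts on each coordinate. Moreover, for every $\eta>0$ there is $\ell_0>0$, depending only on $\beta,h,K,\eta$, with the following property. Suppose that $q\in K$, that $z=q_+\one$, and that every $\alpha_x$ is bounded by $\ell_0$ and supported in $[q-\ell_0,q+\ell_0]$. Then \eqref{upper} holds with $B=(2\beta^4b(q))^{-1}+\eta$.
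\end{thm}

Call a martingale $\widetilde M$ on $[0,t_1]$, in the filtration of $W$, \emph{admissible} if the following hold:
\begin{itemize}
\item it equals $M$ on $[0,q_-]$, and $\widetilde M_{t_1}$ has law $\nu_{t_1}$;
\item $d\widetilde M_t=\beta V_t\,dW_t$ with $V$ bounded, and $\beta^2\E V_t^2=1$ for $t\ge q_-$.
\end{itemize}
The martingale $M$ itself is admissible for every $t_1\in[q_-,q_+]$.

The first lemma turns admissible martingales into magnetization vectors. It adapts the incremental constructions of \cite{Sub,Mon,Sel,HS}.

\begin{lem}\label{lem:build}
Take a path through $p$, admissible martingales $M^x$ on $[0,z_x]$ with integrands $V^x$, and $\eta>0$. There are random $\mathbf m^1,\mathbf m^2\in[-1,1]^N$ for which the following limits hold in probability. The empirical law of $\mathbf m^j$ on $I_x$ tends to $\nu_{z_x}$, the overlap $R(\mathbf m^1,\mathbf m^2)$ tends to $p$, and
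\[
\lim\frac{H(\mathbf m^j)}N\ge hM_0+\beta^2\int_0^{q_-}\chi\,dt+\beta^2\sum_x\lambda_x\int_{q_-}^{z_x}(1+\alpha_x)\E V_t^x\,dt-\eta .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a general scheme.} Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians, and $\omega_1,\omega_2,\dots$ further independent variables. For each $x$, take a constant $F_0^x$ and finitely many bounded martingale differences $F_k^x$, where $F_k^x$ is a function of $(\xi_l,\omega_l)_{l\le k}$. Put $w_k=(\E(F_k^x)^2)_x$. We attach to the spins independent copies of these variables, coupled to $G$, so that the vectors $n^k$ formed by the copies of $F_k^x$ satisfy, for $l\ge k$,
\begin{equation}\label{energy}
\frac1Nn^l\cdot Gn^k\longrightarrow1_{\{l=k+1\}}\sum_x\lambda_x\sqrt{(Sw_k)_x}\;\E[F^x_{k+1}\xi_{k+1}] .
\end{equation}

Suppose that $n^0,\dots,n^k$ are defined. Let $P_k$ project on the orthogonal complement of their restrictions to the species, with $P_{-1}=\Id$. Put $\hat n^k=P_{k-1}n^k$ and $\hat w_k=R(\hat n^k,\hat n^k)$. So far we have revealed only $G(\Id-P_{k-1})$ and auxiliary noise. By rotation invariance and induction, the conditional law of $P_{k-1}GP_{k-1}$ is that of $P_{k-1}G'P_{k-1}$, where $G'$ is an independent copy of $G$. Hence we can write
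\[
P_kG\hat n^k=P_k\big(\sqrt{S\hat w_k}\;\xi^{k+1}\big),
\]
where the square root acts species by species. Here $\xi^{k+1}$ is a standard Gaussian vector independent of the past, whose undetermined components are filled with fresh noise. Sample $\omega^{k+1}$ independently, and use these variables to define $n^{k+1}$.

By the law of large numbers, the $n^k$ are asymptotically orthogonal within each species. So $\|n^k-\hat n^k\|=o(\sqrt N)$ and $\hat w_k\to w_k$. For $l>k$ we have $\hat n^l\cdot G\hat n^k=\hat n^l\cdot\sqrt{S\hat w_k}\,\xi^{k+1}$, and \eqref{energy} follows from the law of large numbers. For $l=k$, the variable $\hat n^k\cdot G\hat n^k$ is conditionally centered with variance $O(N)$.

\emph{Step 2: the choice of increments.} In species $x$, take a grid $0=t_0<t_1<\cdots$ ending at $z_x$. Let $F_0^x=M_0$ and $F_k^x=M^x_{t_k}-M^x_{t_{k-1}}$. The variable $\xi_k$ is the normalized increment of $W$ on $[t_{k-1},t_k]$, and $\omega_k$ is the Brownian bridge there. Put $\mathbf m^1=\sum_kn^k$. Its coordinates in $I_x$ are independent with law $\nu_{z_x}$. By \eqref{energy},
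\[
\frac{H(\mathbf m^1)}N\longrightarrow hM_0+\beta^2\sum_x\lambda_x\sum_k\sqrt{\frac{(Sw_k)_x}{t_{k+1}-t_k}}\int_{t_k}^{t_{k+1}}\E V_t^x\,dt .
\]

If $h>0$, begin every grid with $t_{k+1}=\Gamma(t_k)$ for $k<k_0$. The square roots then equal one. On $(0,q_-)$ we have $\Gamma''=\beta^4\E\phi_3^2>0$, while $\Gamma(q_-)=q_-$ and $\Gamma'(q_-)=1$. So $\Gamma(t)>t$ for $t<q_-$, and $t_{k_0}\to q_-$ as $k_0\to\infty$. If $h=0$, this stage is absent.

Continue the grid with the points $q_x(s_l)$, where $(s_l)$ is a fine partition of the time interval of the path. Choose it to contain the corners and the time at which $\bq=p$, and to be equally spaced between them. The resulting sums converge to the asserted integrals as the mesh tends to zero and $k_0\to\infty$. The finitely many terms at junctions vanish in this limit.

To obtain $\mathbf m^2$, continue each $M^x$ a second time from $p_x$, with independent Brownian increments. Append these martingale differences to the list in Step 1. Let $\mathbf m^2$ be the sum of the vectors before the branching and the appended ones. Its limiting energy is the same, except for one junction term, and $R_x(\mathbf m^1,\mathbf m^2)\to\E(M^x_{p_x})^2=p_x$.
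\end{proof}

Next we recall the generalized TAP correction. For a law $\nu$ on $[-1,1]$ with second moment $t$, let
\[
\TAP(\nu)=\inf_\zeta\Big\{\int\inf_{z\in\mathbb R}\big(\Phi_\zeta(t,z)-az\big)\,\nu(da)-\frac{\beta^2}2\int_t^1s\zeta(s)\,ds\Big\},
\]
where $\zeta$ runs over distribution functions. Let $\mathcal B_r(\mathbf m)$ be the set of $r$-tuples of configurations for which all $R_x(\sigma^a,\mathbf m)$, and all $R_x(\sigma^a,\sigma^b)$ with $a\ne b$, differ from $R_x(\mathbf m,\mathbf m)$ by less than $1/r$.

Chen, Panchenko and Subag \cite{CPS} proved that $\TAP$ is continuous, and that the following holds for the one-species model; see \cite[Theorem 1]{CPS2}. Fix $\eta>0$ and take $r$ large. With probability tending to one, for all $\mathbf m\in[-1,1]^N$, the quantity
\[
\frac1{rN}\log\sum_{\mathcal B_r(\mathbf m)}\exp\sum_a\big(H_0(\sigma^a)-H_0(\mathbf m)\big)
\]
is within $\eta$ of the value of $\TAP$ at the empirical law of $\mathbf m$. The next proof uses their method of many replicas.

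\begin{lem}\label{lem:band}
Let $\mathbf m^1,\mathbf m^2$ be as in Lemma \ref{lem:build}, and put $Z(p,\eps)=Z_N^2G_N^{\otimes2}(\|R-p\|_\infty\le\eps)$. For every $\eps>0$, with probability tending to one,
\[
\frac1N\log Z(p,\eps)\ge\frac{H(\mathbf m^1)+H(\mathbf m^2)}N+2\sum_x\lambda_x\TAP(\nu_{z_x})-\frac{\beta^2}2(z,Dz)-\eps .
\]
Furthermore, $\TAP(\nu_t)\ge\cP_*-hM_0-\beta^2\int_0^t\chi$ for $t\in[q_-,q_+]$.
\end{lem}

\begin{proof}
On $\mathcal B_r(\mathbf m)$, the Gram matrix $\big(R_x(\sigma^a-\mathbf m,\sigma^b-\mathbf m)\big)_{a,b}$ differs entrywise from $(1-R_x(\mathbf m,\mathbf m))\Id$ by at most $3/r$. Its operator norm is therefore at most $4$. In particular, the barycenter of the $\sigma^a$ is within $2\sqrt{N/r}$ of $\mathbf m$. When $\|G\|\le C$, this gives
\begin{equation}\label{linear}
\sum_a\big(H(\sigma^a)-H(\mathbf m)\big)=\sum_aH_0(\sigma^a-\mathbf m)+O(N\sqrt r).
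\end{equation}

Let $T_S(\mathbf m)=(rN)^{-1}\log\sum_{\mathcal B_r(\mathbf m)}\exp\sum_aH_0(\sigma^a-\mathbf m)$, and $z'=R(\mathbf m,\mathbf m)$. Interpolate between the profiles $S$ and $\Id$. Since $D\ge0$, only the difference of the variances has an unfavorable sign, and
\[
\E T_S(\mathbf m)\ge\E T_{\Id}(\mathbf m)-\frac{\beta^2}4(z',Dz')-\frac Cr .
\]
The quantity $T_{\Id}$ splits over the species. By \eqref{linear}, the theorem quoted above applies to each of them.

Fix $\eta>0$. Consider the set of $\mathbf m$ whose empirical laws are close enough to the $\nu_{z_x}$, and take an $\eta\sqrt N$-net in this set of size at most $e^{C_\eta N}$. For $r$ and then $N$ large, every point of the net satisfies
\[
\E T_S(\mathbf m)\ge\sum_x\lambda_x\TAP(\nu_{z_x})-\frac{\beta^2}4(z,Dz)-C\eta .
\]
The exponent in $T_S$ has variance $O(rN)$, so $\mathbb P(T_S<\E T_S-\eta)\le e^{-crN\eta^2}$. For large $r$ a union bound covers the net. Replace $\mathbf m^1,\mathbf m^2$ by their nearest points in the net. This changes $H/N$ and $R$ by $O(\eta)$.

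It remains to extract pairs. Take tuples $(\sigma^a)\in\mathcal B_r(\mathbf m^1)$ and $(\tau^b)\in\mathcal B_r(\mathbf m^2)$. Write
\[
R(\sigma^a,\tau^b)-R(\mathbf m^1,\mathbf m^2)=R(\sigma^a-\mathbf m^1,\tau^b)+R(\mathbf m^1,\tau^b-\mathbf m^2).
\]
By the bound on the Gram matrices, the squared norms of these vectors sum to at most $Cr$ over all $a,b$. For some cyclic shift $b=a+j$, they sum to at most $C$. If $\eta$ is small, all but $r_0=\lceil C'/\eps^2\rceil$ of these $r$ pairs have overlap within $\eps$ of $p$. Hence
\[
\prod_{i=1,2}\ \sum_{\mathcal B_r(\mathbf m^i)}e^{\sum_aH(\sigma^a)}\le r2^r\,Z(p,\eps)^{r-r_0}Z_N^{2r_0}.
\]
Since $\log Z_N\le CN$, the first assertion follows from \eqref{linear} by taking $\eta$ small and $r$ large.

For the second assertion we use the representation of \cite{AC}:
\[
\Phi_\zeta(t,z)=\sup_{|u|\le1}\E\Big[\log2\cosh\Big(z+\beta(W_1-W_t)+\beta^2\int_t^1\zeta u\,ds\Big)-\frac{\beta^2}2\int_t^1\zeta u^2\,ds\Big],
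\]
where $u$ is adapted. Let $\Psi_1$ be the Legendre transform of $\log2\cosh$. Given $M_t$, choose $u=M$ and use $\log2\cosh\xi\ge M_1\xi-\Psi_1(M_1)$. This shows that the expression minimized in $\TAP(\nu_t)$ is at least
\[
\beta^2\int_t^1\chi-\E\Psi_1(M_1)+\frac{\beta^2}2\int_t^1\zeta(s)(\Gamma(s)-s)\,ds .
\]
By \eqref{opt}, the last integral is smallest for $\zeta=\zeta_*$. For $\zeta_*$ and the starting point $(0,h)$, the same computation is an equality and reads
\[
\cP_*=hM_0+\beta^2\int_0^1\chi-\E\Psi_1(M_1)+\frac{\beta^2}2\int_0^1\zeta_*(s)(\Gamma(s)-s)\,ds .
\]
The last integrand vanishes on $[0,t]$. Subtracting gives the claim.
\end{proof}

The sharp constant requires a better martingale than $M$. We perturb the marginals of $M$ and recover the integrand from the forward equation, as in Dupire's construction \cite{Dup}. This keeps the terminal law exactly fixed.

\begin{lem}\label{lem:mart}
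For $\eta>0$ there is $\ell_0>0$ with the following property. Let $q\in K$, and let $\alpha$ be piecewise continuous, bounded by $\ell_0$ and supported in $[q-\ell_0,q+\ell_0]$. Then some admissible martingale on $[0,q_+]$ satisfies
\begin{equation}\label{mart}
\int_{q_-}^{q_+}\big((1+\alpha)\E V_t-\chi\big)dt\ge\int\Big(\alpha+\frac{\alpha^2}2\Big)\chi\,dt-B\int\alpha^2\,dt,\qquad B=\frac1{2\beta^4b(q)}+\eta .
\end{equation}
\end{lem}

\begin{proof}
By compactness and the continuity of $b$, it suffices to treat a fixed $q$. Define $U$ by $U(t,\phi_1(t,z))=\phi_2(t,z)$, and $U(t,a)=0$ for $|a|\ge1$. It is Lipschitz in $a$, and $dM_t=\beta U(t,M_t)dW_t$. On $(q_-,q_+)\times(-1,1)$ the density $\pi(t,a)$ of $M_t$ is smooth and positive, and $\pi_t=\frac{\beta^2}2(U^2\pi)_{aa}$. The Legendre transform $\Psi$ of $\Phi_{\zeta_*}$ satisfies $\Psi_{aa}=1/U$ and $\Psi_t=\frac{\beta^2}2(U+\zeta_*a^2)$. Thus
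\begin{equation}\label{U}
\partial_t(1/U)=\tfrac{\beta^2}2U_{aa}+\beta^2\zeta_* .
\end{equation}

At time $q$, the function $k=1-U/(\beta^2b)$ satisfies
\[
\int U^2k\,\pi\,da=0,\qquad\int U\Big(k-\frac{k^2}2\Big)\pi\,da=\frac{\chi(q)}2-\frac1{2\beta^4b(q)} .
\]
Replace it by $k\in C_c^\infty(-1,1)$ for which the first identity is exact and the second holds within $\eta/2$. Let $j=\beta^2U^2\pi k$, evaluated at time $q$, so that $\int j\,da=0$. Fix a smooth bump $\psi$ in $(q_-,q_+)$ of integral one. Put $\bar\alpha=\alpha-\psi\int\alpha$ and $A(t)=\int_0^t\bar\alpha$, and define
\[
\widetilde\pi=\pi+Aj'',\qquad V^2=\frac{U^2\pi+2\bar\alpha j/\beta^2}{\widetilde\pi} .
\]
For small $\ell_0$, $\widetilde\pi$ is a positive probability density and $V\ge0$ is Lipschitz in $a$. Outside a compact subset of $(q_-,q_+)\times(-1,1)$ they equal $\pi$ and $U$. By construction $\widetilde\pi_t=\frac{\beta^2}2(V^2\widetilde\pi)_{aa}$.

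A probability solution of a forward equation with bounded coefficients is the family of marginals of a solution of the martingale problem \cite[Theorem 2.6]{Fig}. So the unique strong solution of $d\widetilde M=\beta V(t,\widetilde M)dW$ has marginals $\widetilde\pi$. It is admissible, because $\int j=0$ and $A(q_+)=0$.

Evaluate $U$ and $V$ along $\widetilde M$. By \eqref{U},
\[
\E\Big[U+\frac{V^2}U\Big]-2\chi=A\int Uj''\,da+\frac{2\bar\alpha}{\beta^2}\int\frac jU\,da=\frac2{\beta^2}\frac d{dt}\Big(A\int\frac jU\,da\Big).
\]
This has time integral zero. Hence the left side of \eqref{mart} equals
\[
\int\E\Big[\alpha V-\frac{(V-U)^2}{2U}\Big]dt .
\]
Let $k^{(t)}=j/(\beta^2U^2\pi)$, evaluated at time $t$. Then $V=U\big(1+\bar\alpha k^{(t)}+O(\bar\alpha^2+|A|)\big)$. Also $|A|+|\bar\alpha-\alpha|\le C\|\alpha\|_1$. So the last integral is
\[
\int\alpha\chi\,dt+\int\alpha^2\int U\Big(k^{(t)}-\frac{(k^{(t)})^2}2\Big)\pi\,da\,dt+O\big(\|\alpha\|_1^2+\ell_0\|\alpha\|_2^2\big).
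\]
Now $\|\alpha\|_1^2\le2\ell_0\|\alpha\|_2^2$, and $k^{(t)}\to k$ as $t\to q$. Taking $\ell_0$ small proves \eqref{mart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Combine Lemmas \ref{lem:build} and \ref{lem:band} with \eqref{free} and the concentration of $N^{-1}\log Z(p,\eps)$. This gives
\[
\cI^+(p)\le-2\beta^2\sum_x\lambda_x\int_{q_-}^{z_x}\big((1+\alpha_x)\E V_t^x-\chi\big)dt+\frac{\beta^2}2(z,Dz).
\]
For $M^x=M$ we have $\E V^x_t=\chi\le1$, so \eqref{mart} holds on $[q_-,z_x]$ with $B=\frac12$. For the refined statement use Lemma \ref{lem:mart} instead. Finally, substitute $t=q_x(s)$ and note that $(\alpha_x+\alpha_x^2/2)\dot q_x=-\frac12(D\dot\bq)_x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
For parts (a) and (b), write $p=q\one+\delta u$ with $u\perp\one$ and $|u|=1$. Let $(e_j)$ be an orthonormal eigenbasis of $D$ on $\one^\perp$, with eigenvalues $\gamma_j>0$, and let $u_j=(u,e_j)$. Errors $o(\delta^2)$ refer to $\delta\downarrow0$ with the profile fixed. They are uniform in $u$ and in $q\in K$. They can be absorbed in the statement, because $(u,D^{3/2}u)\ge\min_j\gamma_j^{3/2}$.

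Below, $\varphi\ge0$ is an even, compactly supported, piecewise linear function with $\varphi(0)=1$. We also set
\begin{equation}\label{ell}
\ell(\gamma)=\sqrt{\frac\gamma{2\beta^4b(q)\rho(q)}},\qquad\text{so that}\quad\beta^2\rho(q)\,\gamma\,\ell(\gamma)=\kappa(q)\gamma^{3/2}.
\end{equation}

\emph{Step 1: upper bounds in (a) and (b).} Take $\bq(s)=s\one+\delta f(s)$ for $s\in[q_-,q_+]$, where
\[
f(s)=\sum_ju_j\,\varphi\Big(\frac{s-q}{\ell_j}\Big)e_j
\]
is supported inside $(q_-,q_+)$. Then $\chi(\bq(s))=\chi(s)\one-\delta\zeta_*(s)f(s)+O(\delta^2)$ and $\alpha_x=-\frac\delta2(Df')_x+O(\delta^2)$. After an integration by parts, \eqref{upper} becomes
\[
\cI^+(p)\le\frac{\beta^2\delta^2}2\int\big(\rho\,(f,Df)+B|Df'|^2\big)ds+o(\delta^2).
\]
Take $B=\frac12$ and $\ell_j=c_1\sqrt{\gamma_j}$, with $c_1$ small depending on $K$. The integral is then at most $C\sum_j\gamma_j^{3/2}u_j^2$, which is the upper bound in (a).

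For (b), take $\ell_j=\ell(\gamma_j)$. When $\gamma_0$ is small, the refined value of $B$ applies and $\rho$ is nearly constant on the support of $f$. Up to an arbitrarily small relative error, the bound is
\[
\frac{\delta^2\kappa(q)}2\Big(\int\varphi^2+\int\varphi'^2\Big)\sum_j\gamma_j^{3/2}u_j^2 .
\]
The bracket tends to $2$ as $\varphi$ approaches $e^{-|t|}$ in $H^1$.

\emph{Step 2: a simple lower bound.} Let $y=Sp$, $t_-=\min_xy_x$ and $t_+=\max_xy_x$. In Theorem \ref{thm:lower}, let every $\zeta_x$ equal $\zeta_*(t_-)$ on $[t_-,t_+)$ and $\zeta_*$ elsewhere.

Then $d(v)=y$ for $\zeta_*(t_-)/2\le v<\zeta_*(t_-)$, and $r(v)=y$ for $v\ge\zeta_*(t_-)/2$. For all other $v$ these vectors are multiples of $\one$. Hence $\cG=0$. Also $\|\zeta_x-\zeta_*\|_1=o(\delta)$. Lemma \ref{lem:second} gives $\cP(\zeta_x)-\cP_*=o(\delta^2)$, and $\Gamma_{\zeta_x}(y_x)=y_x+o(\delta)$. Therefore
\begin{equation}\label{simple}
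\cI^-(p)\ge\tfrac12\delta^2|Du|^2-o(\delta^2).
\end{equation}
The same argument applies in the setting of (c), since $t_+\le q_+$ there.

\emph{Step 3: the sharp lower bound.} Let $\zeta_0=\zeta_*(q)$ and $k=\min(\zeta_0/3,1-\zeta_0)$. Let $f$ be a Lipschitz function with values in the range of $S$, supported inside $(q_-,q_+)$, and such that
\begin{equation}\label{neutral}
2k\big(Su-f(q)\big)=\bar f,\qquad\text{where}\quad\bar f=\int f\rho\,dt .
\end{equation}
Put $Y(t)=t\one+\delta f(t)$ and $y^\pm=Y(q\pm C_1\delta)$. Choose $C_1$ so large that $y_x^-<y_x<y_x^+$ for all $x$ and all small $\delta$. Define
\[
\zeta_x=\begin{cases}\zeta_0+k&\text{on }[y_x^-,y_x),\\ \zeta_0-k&\text{on }[y_x,y_x^+),\\ \zeta_*\circ Y_x^{-1}&\text{elsewhere.}\end{cases}
\]
This function drops at $y_x$. However, $\widehat\zeta_x$ is nondecreasing, because $(\zeta_0+k)/2\le\zeta_0-k$.

Let $q_*$ be the quantile function of $\mu$. Then
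\[
(d(v),r(v))=\begin{cases}
(Y(t),Y(t)),\quad t=\min(q_*(2v),q-C_1\delta),&v<(\zeta_0+k)/2,\\
(y,y),&(\zeta_0+k)/2\le v<\zeta_0-k,\\
(Y(t),y),\quad t=\max(q_*(v),q+C_1\delta),&\zeta_0-k\le v<1 .
\end{cases}
\]
These vectors lie in the range of $S$. Integrating over $v$ and using \eqref{neutral}, we get
\[
\frac{\cG}{\delta^2}\longrightarrow\int\cE(f)\rho\,dt+2k\big(\cE(f(q))-\cE(Su)\big)=\int\cE(f)\rho\,dt-2(Du,\bar f)+\frac{\cE(\bar f)}{2k}.
\]

Next, $(\zeta_x-\zeta_*)/\delta$ is bounded in $L^1$. Away from $q$ it converges to $-\rho f_x$. The interval $[y_x^-,y_x^+)$ carries a mass tending to $2k(Su-f(q))_x=\bar f_x$. So the total mass tends to zero, which is the purpose of \eqref{neutral}. The primitives in Lemma \ref{lem:second}, divided by $\delta$, converge in $L^2$ to the coordinates of
\[
A(t)=1_{\{t<q\}}\int_0^tf\rho\,ds-1_{\{t>q\}}\int_t^1f\rho\,ds .
\]
The linear term of that lemma vanishes by \eqref{opt}. Theorem \ref{thm:lower} now yields
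\begin{equation}\label{dual}
\frac{\cI^-(p)}{\delta^2}\ge\frac{\beta^2}2\Big(2(Du,\bar f)-\int\cE(f)\rho\,dt-\frac{\cE(\bar f)}{2k}\Big)-2\sum_x\lambda_xQ(A_x)-o(1).
\end{equation}

Choose $f=\sum_jc_j\varphi((t-q)/\ell_j)e_j$. Condition \eqref{neutral} determines
\[
c_j=(1-\gamma_j)u_j\Big(1+\frac1{2k}\int\varphi\Big(\frac{t-q}{\ell_j}\Big)\rho\,dt\Big)^{-1}.
\]
In particular, $f$ takes values in the range of $S$. Since $Q$ is quadratic, the right side of \eqref{dual} is a sum over $j$. For $\gamma_j>\gamma_0$, take $\ell_j$ so small that the $j$th term is negligible.

For $\gamma_j\le\gamma_0$, take $\ell_j=\ell(\gamma_j)$. By \eqref{Q} and \eqref{ell}, the $j$th term equals
\[
\frac{\kappa(q)}2\gamma_j^{3/2}u_j^2\Big(2\int\varphi-\int\varphi^2-\int\Big(\int_{|t|}^\infty\varphi\Big)^2dt+O(\sqrt{\gamma_j})\Big).
\]
The implied constant depends only on $\beta,h,K,\varphi$. For $\varphi=e^{-|t|}$ the three integrals combine to $4-1-1=2$. Choose $\varphi$ close to this function and then $\gamma_0$ small. We obtain
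\begin{equation}\label{low}
\cI^-(p)\ge\delta^2(\kappa(q)-\eta)\sum_{\gamma_j\le\gamma_0}\gamma_j^{3/2}u_j^2-o(\delta^2).
\end{equation}
This completes (b). For (a), take $\eta=\frac12\min_K\kappa$ and average \eqref{low} with \eqref{simple}, using $\gamma_j^2\ge\sqrt{\gamma_0}\,\gamma_j^{3/2}$ for $\gamma_j>\gamma_0$.

\emph{Step 4: part (c).} Now $p=q_+\one+\delta u$ with $u$ fixed. For the upper bound, use the path
\[
\bq(s)=s\one+\delta\,\frac{s-q_-}{q_+-q_-}\,u,
\]
which ends at $z=p$. The function $\chi$ is $1$-Lipschitz on $[q_-,q_+]$, and $|Du|^2\le2(u,Du)$. So by \eqref{dirichlet}, each term of \eqref{upper} is at most $C\delta^2(u,Du)+o(\delta^2)$.

For the lower bound, the atom at $q_+$ gives $\zeta_1:=\zeta_*(q_+-)<1$. Put $a=(1+\zeta_1)/4<\frac12$. Choose large $C_1,C_2$ with $(2a-\zeta_1)C_1=(1-a)C_2$, and set
\[
y=Sp,\qquad y^+=(q_++C_2\delta)\one+\frac{a\delta}{1-a}Su .
\]
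Let $\zeta_x$ equal $\zeta_*$ before $q_+-C_1\delta$, then $2a$ up to $y_x$, then $a$ up to $y_x^+$, and then $1$.

These choices give $\int(\zeta_x-\zeta_*)\,dt=o(\delta)$. The difference $\zeta_x-\zeta_*$ is supported within $O(\delta)$ of $q_+$, where $\Gamma(t)-t=o(\delta)$. So Lemma \ref{lem:second} gives $\cP(\zeta_x)-\cP_*=o(\delta^2)$. For $v<a$, the vectors $d(v)$ and $r(v)$ are multiples of $\one$. For $a\le v<1$ they equal $y^+$ and $y$. Hence
\[
\cG=(1-a)\cE(y^+)-a\,\cE(y)=-\frac{a(1-2a)}{1-a}\,\delta^2(u,SDu).
\]
Thus $\cI^-(p)\ge c\delta^2(u,SDu)-o(\delta^2)$. Averaging with \eqref{simple} and using $SD+D^2=D$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:weak}}
For small $a$, the matrix $S$ is positive definite, $y=Sp=p+O(a)$, and
\[
\cE(f)=a\sum_{x<x'}w_{xx'}(f_x-f_{x'})^2+O(a^2)\qquad\text{for }f\in[0,1]^m .
\]
Apply Theorem \ref{thm:lower} with $\zeta_x=\zeta_*$. Suppose that $y_x<y_{x'}$, and let $J=(y_x,y_{x'})$. Then
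\begin{align*}
r_{x'}(v)-r_x(v)&=\mathrm{Leb}\{t\in J:\zeta_*(t)/2\le v\},\\
d_{x'}(v)-d_x(v)&=\mathrm{Leb}\{t\in J:\zeta_*(t)/2\le v<\zeta_*(t)\}.
\end{align*}
By hypothesis, $\zeta_*$ varies on $J$ by a factor at most two. Squaring and integrating over $v$, we find that this pair of species contributes to $\cG$, up to $O(a^2)$, the amount
\[
-aw_{xx'}\iint_{J^2}|\zeta_*(t)-\zeta_*(t')|\,dt\,dt'=-2aw_{xx'}\int_J(t-y_x)(y_{x'}-t)\,\mu(dt).
\]
This gives the lower bound.

For the upper bound, fix a path through $p$ ending at $q_+\one$. Then $\alpha_x=O(a)$, so \eqref{upper} and \eqref{dirichlet} give
\[
\limsup_{a\downarrow0}\frac{\cI^+(p)}a\le\beta^2\sum_{x<x'}w_{xx'}\int\big(\chi(q_x)-\chi(q_{x'})\big)\,d(q_x-q_{x'}).
\]
Let the path converge uniformly to the curve that first follows $(\min(s,p_x))_x$ and then follows $(\max(s,p_x))_x$. The Stieltjes integrals converge, because the coordinates are monotone. For $p_x<p_{x'}$ the limit is
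\[
\int_{p_x}^{p_{x'}}\big(2\chi(s)-\chi(p_x)-\chi(p_{x'})\big)ds=\int_{p_x}^{p_{x'}}(t-p_x)(p_{x'}-t)\rho(t)\,dt,
\]
since $\chi''=-\rho$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}
We use Lata{\l}a's argument (\cite[Section 1.4]{Tal11}, \cite{DW}), started from the SK model instead of independent spins. Let $S_t=\Pi+t(S-\Pi)$, which is a balanced profile for $t\in[0,1]$. For replicas $a,b$, put $T_{ab}=N|(\Id-\Pi)R(\sigma^a,\sigma^b)|^2$.

At $t=0$, the products $\sigma_i^1\sigma_i^2$ are exchangeable under $\E\langle\cdot\rangle_0$. Given their sum, they are negatively associated \cite{JP}. Take $\xi\perp\one$, and separate its positive and negative coordinates by the Cauchy--Schwarz inequality. Hoeffding's lemma then gives $\E\langle\exp\sqrt N(\xi,R)\rangle_0\le e^{|\xi|^2}$. Averaging over a Gaussian $\xi$ yields
\[
\E\langle e^{cT_{12}}\rangle_0\le(1-4c)^{-(m-1)/2},\qquad0\le c<\tfrac14 .
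\]

Let $C_{ab}=\frac{N\beta^2}2(R^{ab},(S-\Pi)R^{ab})$, where $R^{ab}=R(\sigma^a,\sigma^b)$. Then $C_{aa}=0$ and $|C_{ab}|\le\frac12\beta^2\theta T_{ab}$. Gaussian integration by parts gives
\[
\frac d{dt}\E\langle e^{cT_{12}}\rangle_t=\E\big\langle e^{cT_{12}}(C_{12}-4C_{13}+3C_{34})\big\rangle_t\le4\beta^2\theta\,\E\langle T_{12}e^{cT_{12}}\rangle_t .
\]
The inequality follows by applying H\"older's inequality to each term of the exponential series. Therefore $t\mapsto\E\langle\exp((c+4\beta^2\theta(1-t))T_{12})\rangle_t$ is nonincreasing, which proves the first assertion. It also bounds $\E\langle T_{12}\rangle_t$ uniformly in $t$ and $N$. The second assertion follows from $\frac d{dt}\E\log Z_N=-\frac12\E\langle C_{12}\rangle_t$. \qed

\begin{thebibliography}{99}
\bibitem{AC} A. Auffinger and W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Comm. Math. Phys. 335 (2015).
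\bibitem{BCMT} A. Barra, P. Contucci, E. Mingione and D. Tantari, \emph{Multi-species mean field spin glasses. Rigorous results}, Ann. Henri Poincar\'e 16 (2015).
\bibitem{BS} E. Bates and Y. Sohn, \emph{Balanced multi-species spin glasses}, preprint (2025).
\bibitem{BM} J. Boursier and J.-C. Mourrat, \emph{Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350.
\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag, \emph{The generalized TAP free energy}, Comm. Pure Appl. Math. 76 (2023).
\bibitem{CPS2} W.-K. Chen, D. Panchenko and E. Subag, \emph{The generalized TAP free energy II}, Comm. Math. Phys. 381 (2021); arXiv:1903.01030.
\bibitem{DK} C. De Dominicis and I. Kondor, \emph{On spin glass fluctuations}, J. Physique Lett. 45 (1984).
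\bibitem{DKT} C. De Dominicis, I. Kondor and T. Temesv\'ari, \emph{Beyond the Sherrington--Kirkpatrick model}, in Spin Glasses and Random Fields, World Scientific, 1998.
\bibitem{DW} P. S. Dey and Q. Wu, \emph{Fluctuation results for multi-species Sherrington--Kirkpatrick model in the replica symmetric regime}, J. Stat. Phys. 185 (2021).
\bibitem{Dup} B. Dupire, \emph{Pricing with a smile}, Risk 7 (1994).
\bibitem{EK} F. Engler and J. Ko, \emph{Synchronization of enriched spin glasses}, arXiv:2611.03587.
\bibitem{Fig} A. Figalli, \emph{Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients}, J. Funct. Anal. 254 (2008).
\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro, \emph{Interfaces and lower critical dimension in a spin glass model}, J. Phys. I France 4 (1994).
\bibitem{HS} B. Huang and M. Sellke, \emph{Optimization algorithms for multi-species spherical spin glasses}, J. Stat. Phys. 191 (2024).
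\bibitem{JP} K. Joag-Dev and F. Proschan, \emph{Negative association of random variables with applications}, Ann. Statist. 11 (1983).
\bibitem{LopA} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756.
\bibitem{LopB} P. Lopatto, \emph{Parisi measure of the Sherrington--Kirkpatrick model with external field}, arXiv:2610.00127.
\bibitem{MP} A. Maiorano and G. Parisi, \emph{Support for the value 5/2 for the spin glass lower critical dimension at zero magnetic field}, arXiv:1711.05590.
\bibitem{Mon} A. Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, FOCS 2019.
\bibitem{Pan15} D. Panchenko, \emph{The free energy in a multi-species Sherrington--Kirkpatrick model}, Ann. Probab. 43 (2015).
\bibitem{Pan18} D. Panchenko, \emph{Free energy in the mixed $p$-spin models with vector spins}, Ann. Probab. 46 (2018).
\bibitem{Sel} M. Sellke, \emph{Optimizing mean field spin glasses with external field}, Electron. J. Probab. 29 (2024).
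\bibitem{Sub} E. Subag, \emph{Following the ground states of full-RSB spherical spin glasses}, Comm. Pure Appl. Math. 74 (2021).
\bibitem{Tal06} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. 163 (2006).
\bibitem{Tal11} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Volumes I and II, Springer, 2011.
\bibitem{Wu} Q. Wu, \emph{Thouless--Anderson--Palmer equations for the multi-species Sherrington--Kirkpatrick model}, arXiv:2308.09099.
\end{thebibliography}

\end{document}
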